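# On the growth conditions for fixed effects quantile regression when only the scores are independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression with $n$ fixed effects and $T$ periods was first shown to be asymptotically normal when $n^2$ is small relative to $T$. Galvao, Gu and Volgushev replaced $n^2$ by $n$, up to logarithms, by averaging Bahadur remainders over independent individuals. We determine what remains of this improvement when only the regressors and the signs of the errors are independent across individuals. We consider panels that are i.i.d. over time, with bounded regressors, regular densities and $n$ at most polynomial in $T$.

For the fixed effects estimator, and for the minimum distance estimator with known weights, the usual normal limit holds in all such panels if and only if $n^2/T\to0$. No estimator that ignores the dates of the observations is uniformly $\sqrt{nT}$-consistent once $n^2/\{T(\log n)^3\}\to\infty$, even if each individual follows a known smooth parametric model. We construct an estimator that uses the dates and has asymptotic variance at most the usual minimum distance variance when $n(\log T)^4/T\to0$. No estimator at all is uniformly $\sqrt{nT}$-consistent when $n/\{T(\log n)^2\}\to\infty$.

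## 1 Introduction

In nonlinear panel models with individual effects, inference on common parameters usually requires the number of periods $T$ to grow with the number of individuals $n$. For smooth scores, $n/T\to0$ gives a centered normal limit (Hahn and Newey, 2004). Quantile regression (QR) has a discontinuous score, and the linear expansion for one individual has a remainder of order $T^{-3/4}$ instead of $T^{-1}$ (Bahadur, 1966; Kiefer, 1967).

Kato, Galvao and Montes-Rojas (2012) bounded these remainders one at a time and obtained the condition $n^2(\log n)^3/T\to0$ for the fixed effects (FE-QR) estimator. Galvao and Wang (2015) needed a similar condition for the minimum distance (MD-QR) estimator. Galvao, Gu and Volgushev (2020), henceforth GGV, building on Volgushev, Chao and Cheng (2019), observed that the remainders are independent across individuals and nearly centered. Averaging them gives the much weaker condition $n(\log T)^2/T\to0$.

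Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) have since found the $T^{-1}$ bias of FE-QR. With independent individuals and smooth densities, their corrections allow $n=o(T^3)$. Chiang, Galvao and Wei (2026) study common shocks that move the scores themselves, which slows the rate to $\sqrt T$.

The argument of GGV uses independence twice: for the leading term, which involves only the regressors and the signs of the errors, and for the remainders, which also involve the sizes of the errors. When $n/T\to0$, the second use has no counterpart for smooth scores, because an average of terms of order $T^{-1}$ is negligible however they depend on each other. Can the theorem of GGV likewise be improved so that it restricts only the scores? If not for their estimators, can it for others?

This paper answers both questions, up to logarithms, for panels that are i.i.d. over time and satisfy the regularity conditions of Section 3.1. We allow common shocks that change the sizes of the errors but leave the joint law of all regressors and signs exactly as it is under independence. The table summarizes the results, all of which concern validity over the whole class of such panels.

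| Estimators and goal | Sufficient | Necessary |
|---|---|---|
| FE-QR, or MD-QR with known weights: usual normal limit | $n^2=o(T)$ | $n^2=o(T)$ |
| Some estimator that ignores dates: rate $\sqrt{nT}$ | $n^2=O(T)$ | $n^2=O(T(\log n)^3)$ |
| Some estimator: rate $\sqrt{nT}$ | $n(\log T)^4=o(T)$ | $n=O(T(\log n)^2)$ |

Thus, once the sizes of the errors may be dependent, the old condition on $n^2/T$ is a real restriction. For the two standard estimators it is needed in one fixed model in which each individual has Gaussian location-shift errors. Up to logarithms, it is needed for every function of the unordered individual samples, which are the sufficient statistic of the i.i.d. model in GGV. The range $n\approx T$ can be recovered, but only by using the dates.

The lower bounds rest on a shock whose effect on the slope depends on the positions of the individual effects at a scale too fine to be estimated. The new estimator comes from a large family of almost unbiased estimating functions, from which we select the one with the smallest variance across dates.

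Section 2 introduces the model and estimators. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. Proofs are in the Appendix.

## 2 The model and estimators

### 2.1 The model

Fix $\tau\in(0,1)$. We observe $(Y_{it},X_{it})\in\mathbb R\times\mathbb R^p$ for $i\le n$ and $t\le T$, where
$$Y_{it}=\alpha_i+X_{it}^\top\beta+u_{it},\qquad P(u_{it}\le0\mid X_{it})=\tau .$$
Write $Z_{it}=(1,X_{it}^\top)^\top$, $\gamma_i=(\alpha_i,\beta^\top)^\top$, $\psi(u)=\tau-\mathbf 1\{u\le0\}$ and $\rho_\tau(u)=u\psi(u)$. The *scores* are the vectors $Z_{it}\psi(u_{it})$. With $f_i(\cdot\mid z)$ the conditional density of $u_{it}$, put
$$A_i=\tau(1-\tau)E[Z_{i1}Z_{i1}^\top],\qquad B_i=E[f_i(0\mid Z_{i1})Z_{i1}Z_{i1}^\top].$$
Let $W_i$ be the lower right $p\times p$ block of $B_i^{-1}A_iB_i^{-1}$, and let $\Sigma_n=(n^{-1}\sum_iW_i^{-1})^{-1}$.

### 2.2 The estimators

The FE-QR estimator (Koenker, 2004) is the slope component of a minimizer of $\sum_{i,t}\rho_\tau(Y_{it}-a_i-X_{it}^\top b)$. The MD-QR estimator with known weights is $\Sigma_n\,n^{-1}\sum_iW_i^{-1}\hat\beta_i$, where $\hat\beta_i$ is the QR slope for individual $i$ alone. Any measurable choice of minimizers is allowed.

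Call an estimator **date-blind** if it is unchanged when each individual's $T$ observations are permuted, with a separate permutation for each individual. Provided ties between minimizers are broken without using dates, this class contains:

- FE-QR;
- MD-QR with any weights computed from the unordered samples, including the Hendricks–Koenker weights in GGV;
- the smoothed FE-QR estimator of Galvao and Kato (2016);
- the estimator of Canay (2011).

## 3 Asymptotic theory

### 3.1 Basic assumptions

Throughout, $n,T\to\infty$ with $\log n=O(\log T)$. The distribution of the panel may change with $(n,T)$, while $p$, $\tau$ and a constant $M$ stay fixed.

- **(A0)** The cross sections $(Y_{it},X_{it})_{i\le n}$ are i.i.d. over $t$.
- **(A1)** $\|Z_{it}\|\le M$ and $\lambda_{\min}(E[Z_{it}Z_{it}^\top])\ge1/M$.
- **(A2)** Each $f_i(\cdot\mid z)$ is bounded by $M$ and $M$-Lipschitz, and $f_i(0\mid z)\ge1/M$.

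Conditions (A1) and (A2) follow from the corresponding conditions in GGV. In place of independence across individuals we use one of the following.

- **(U)** The scores of different individuals are uncorrelated.
- **(S)** There are i.i.d. common shocks $\omega_1,\dots,\omega_T$ given which all observations are independent. The conditional law of $(Y_{it},X_{it})$ depends on the shocks only through $\omega_t$, and that of $(X_{it},\mathbf 1\{u_{it}\le0\})$ does not depend on them.

Under (S) the quantile restriction holds conditionally on the shocks and the scores are independent, so (U) holds. We prove the upper bounds under the weaker condition (U) and the lower bounds under the stronger condition (S).

### 3.2 The FE-QR and MD-QR estimators

Let
$$g_i=\frac{E[f_i(0\mid Z_{i1})X_{i1}]}{E[f_i(0\mid Z_{i1})]},\qquad \Pi_i=(-g_i,I_p),\qquad \Gamma_n=\frac1n\sum_i\Pi_iB_i\Pi_i^\top .$$
Put $\Lambda_i=\Gamma_n^{-1}\Pi_i$ for FE-QR and $\Lambda_i=\Sigma_nW_i^{-1}(0,I_p)B_i^{-1}$ for MD-QR. In each case $V_n=n^{-1}\sum_i\Lambda_iA_i\Lambda_i^\top$ is the finite-$n$ version of the covariance matrix in GGV.

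**Theorem 1.** *Assume (A0)–(A2) and (U). Let $\hat\beta$ be FE-QR, or MD-QR with known weights. Then*
$$\hat\beta-\beta=\frac1{nT}\sum_{i,t}\Lambda_iZ_{it}\psi(u_{it})+O_P(T^{-3/4}).$$
*If $n^2/T\to0$, then $V_n^{-1/2}\sqrt{nT}(\hat\beta-\beta)\Rightarrow N(0,I_p)$.*

This is a version of the bound of Kato et al. (2012) without logarithms. The following example shows that it is sharp.

Fix a distribution function $F$ with a bounded Lipschitz density, $F(0)=\tau$ and $f=F'(0)>0$, for instance a normal one. Take the following variables, all mutually independent:

- regressors $X_{it}$, uniform on $\{-1,1\}$;
- signs $s_{it}\in\{-,+\}$ with $P(s_{it}=-)=\tau$;
- for each $t$ and $x=\pm1$, shocks $\omega_t(x,-)$ and $\omega_t(x,+)$ drawn from $F$ conditioned on $(-\infty,0]$ and on $(0,\infty)$.

Set
$$u_{it}=\omega_t(X_{it},s_{it}).\tag{1}$$
Individuals win or lose independently, while the stakes on a given date are common. Conditions (A0)–(A2) and (S) hold. For each individual, the errors are i.i.d. with law $F$ and independent of the regressors.

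**Theorem 2.** *In model (1), let $k=1$ if $\hat\beta$ is FE-QR and $k=2$ if it is MD-QR with known weights. With $c_*=(\sqrt2-1)/(4\sqrt\pi)$,*
$$\frac{f\sqrt{nT}\,(\hat\beta-\beta)}{\big\{\tau(1-\tau)+c_*\sqrt{k\tau(1-\tau)}\;n/\sqrt T\big\}^{1/2}}\Rightarrow N(0,1).$$
*In particular, the normal limit of Theorem 1 holds in this model if and only if $n^2/T\to0$.*

With the same normal marginals and independent individuals, FE-QR has its usual centered limit for all $n=o(T^3)$ (Chiang and Wu, 2026, Corollary 3.3). The failure in Theorem 2 therefore comes entirely from dependence among the remainders.

**Remark 1 (The jackknife does not help).** Suppose $n^2/T\to\infty$, so that $T^{3/4}(\hat\beta-\beta)\Rightarrow N(0,v)$ with $v>0$. Then $2T^{3/4}(\hat\beta-\beta)\Rightarrow N(0,4v)$. The average of the two independent half-panel errors, scaled by $T^{3/4}$, tends to $N(0,\sqrt2\,v)$. These laws differ, so the error of the half-panel jackknife is not $o_P(T^{-3/4})$. It is therefore not $O_P((nT)^{-1/2})$.

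### 3.3 Lower bounds

We give the statistician full knowledge of the marginal model. Let $a=\min(\tau,1-\tau)/2$. Fix $C^\infty$ densities $\varphi_-$ and $\varphi_+$ supported in $[-3,-2]$ and $[2,3]$. Fix also a $C^\infty$ function $\varphi_0\ge0$ supported in $[-1,1]$, with mass $\tau-a$ to the left of zero and $1-\tau-a$ to the right, and equal to $1$ on $[-q_0,q_0]$ for some $q_0\in(0,a/2]$. For $|q|\le q_0$, the density
$$f_q=\varphi_0+(a-q)\varphi_-+(a+q)\varphi_+$$
has $\tau$-quantile $q$.

Let $\mathcal P_0$ be the class of panels satisfying (A0) and (S) in which $X_{it}$ is uniform on $\{-1,1\}$, $|\alpha_i|+|\beta|\le q_0$, and $Y_{it}$ has conditional density $f_{\alpha_i+\beta X_{it}}$. All of them satisfy (A1) and (A2) with a common $M$.

**Theorem 3.** *There is $c>0$ with the following properties.*

*(a) If $T^{1/2}(\log n)^{3/2}\le n\le T^{3/2}$, then*
$$\liminf\ \inf_{\tilde\beta\text{ date-blind}}\ \sup_{P\in\mathcal P_0}P\left(\sqrt{nT}\,|\tilde\beta-\beta|\ge c\Big\{\frac{n^2}{T(\log n)^3}\Big\}^{1/8}\right)\ge\frac14 .$$

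*(b) With the infimum over all estimators,*
$$\liminf\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P_0}P\Big(|\tilde\beta-\beta|\ge\frac{c}{T\log n}\Big)\ge\frac14 .$$

Part (b) rules out uniform $\sqrt{nT}$-consistency when $n>T^{3/2}$. The two parts together give the last two necessary conditions in the table. Unlike in Theorem 2, the least favorable shock distribution depends on $(n,T)$. The outcomes have densities given the shocks, so ties between individuals play no role.

**Remark 2 (Intuition for the lower bounds).** We place all individual effects either on the even or on the odd points of a fine grid, using priors that are almost impossible to tell apart. A shock then moves probability between neighboring grid points. Once dates are discarded, its net effect resembles a change in the slope whose sign is the unknown parity. Moment-matching priors of this kind are a standard tool for nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

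### 3.4 An estimator that uses the dates

Fix $\lambda\in\mathbb R^p\setminus\{0\}$; the target is $\lambda^\top\beta$. Let $m=\lfloor T/\sqrt{\log T}\rfloor$ and $r=T^{-1/2}\log T$. Split the dates into four blocks of size $m$ and a fifth block of size $T-4m$.

1. On block 1, compute the individual QR estimates $\gamma_i^\circ$. Define
$$J_{it}=(2r)^{-1}Z_{it}Z_{it}^\top\mathbf 1\{|Y_{it}-Z_{it}^\top\gamma_i^\circ|\le r\}.$$
2. Let $\hat B_i$ and $\hat A_i$ be the averages of $J_{it}$ and $\tau(1-\tau)Z_{it}Z_{it}^\top$ over block 2. Form $\hat W_i$ and $\hat\Sigma$ from them, and put $v_i=(0,\lambda^\top\hat\Sigma\hat W_i^{-1})^\top$. If an inverse does not exist, report zero.
3. On block 3, compute the individual QR estimates $\tilde\gamma_i$. For $\theta=(\theta_1,\dots,\theta_n)$ with $\max_i\|\theta_i-\tilde\gamma_i\|\le r$, define
$$h_t(\theta)=\frac1n\sum_iv_i^\top\hat B_i^{-1}\big\{Z_{it}\psi(Y_{it}-Z_{it}^\top\theta_i)+J_{it}(\theta_i-\tilde\gamma_i)\big\}.$$
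4. Choose $\hat\theta$ measurably to minimize, within $1/T$, the empirical variance of $h_t(\theta)$ over block 4.
5. Report
$$\hat b_\lambda=\frac1n\sum_iv_i^\top\tilde\gamma_i+\frac1{T-4m}\sum_{t\in\text{block }5}h_t(\hat\theta).$$

**Theorem 4.** *Assume (A0)–(A2), (U) and $n(\log T)^4/T\to0$. There is a function $\varsigma^2$ of the first four blocks, satisfying*
$$\varsigma^2\le\lambda^\top\Sigma_n\lambda+o_P(1),$$
*such that the law of $\sqrt{nT}(\hat b_\lambda-\lambda^\top\beta)$ given those blocks is within $o_P(1)$ of $N(0,\varsigma^2)$ in the Lévy metric. Consequently, for every $z>0$,*
$$\limsup P\Big(\sqrt{nT}\,|\hat b_\lambda-\lambda^\top\beta|>z(\lambda^\top\hat\Sigma\lambda)^{1/2}\Big)\le2\{1-\Phi(z)\}.$$

**Remark 3 (Intuition for the estimator).** The term involving $J_{it}$ makes the mean of $h_t(\theta)$ independent of $\theta$ up to $O(r^2)$, so $\theta$ is a free tuning parameter. At the true parameter, (U) makes the variance small. Step 4 does asymptotically at least as well, without having to locate that parameter. Selecting an estimating function by its empirical variance is an established idea; see Rubin and van der Laan (2008). Step 4 is not convex, and we make no claim about its computational cost.

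## 4 Numerical illustration

At the median, Theorem 2 multiplies the usual variance of FE-QR by about $1+0.117\,n/\sqrt T$. The table evaluates this asymptotic formula and the implied coverage of the usual 95% interval. The entries are not simulation results.

| $(n,T)$ | $(25,250)$ | $(100,1000)$ | $(100,250)$ | $(1000,10000)$ |
|---|---|---|---|---|
| Variance ratio | 1.18 | 1.37 | 1.74 | 2.17 |
| Coverage | 0.93 | 0.91 | 0.86 | 0.82 |

Three of the columns have $n/T=0.1$. At that fixed ratio, coverage deteriorates as the panel grows.

## 5 Conclusion

Independence across individuals in the theorems of GGV cannot be weakened to independence of the regressors and error signs. Under the weaker assumption and (A0)–(A2), their estimators and all other date-blind estimators meet a barrier at $n\approx\sqrt T$. Using the dates moves the barrier to $n\approx T$, and smoothness of the marginal densities cannot move it further.

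The logarithmic gaps in the last two rows of the first table remain open, as does the extension of the upper bounds to serially dependent panels.

## A Appendix

Constants $c,C>0$ do not depend on $n$, $T$ or $i$, and may change between lines.

### A.1 Technical results

Lemmas 1–3 are proved in Appendix B.

The first lemma concerns $m$ observations on one individual, with law $P$ and empirical measure $P_m$. Dropping the index $i$, define
$$S=P_mZ\psi(u),\qquad \nu(\delta)=(P_m-P)Z\{\psi(u-Z^\top\delta)-\psi(u)\},\qquad D=\sup_\delta\frac{\|\nu(\delta)\|}{1+\sqrt m\|\delta\|}.$$
Let $\hat\delta$ denote a minimizer of $P_m\rho_\tau(u-Z^\top\delta)$.

**Lemma 1.** *Under (A0)–(A2) the following hold.*

*(a) $PZ\psi(u-Z^\top\delta)=-B\delta+O(\|\delta\|^2)$. Hence*
$$P_mZ\psi(u-Z^\top\delta)=S+\nu(\delta)-B\delta+O(\|\delta\|^2).$$

*(b) $ED^2\le Cm^{-3/2}$.*

*(c) For $0\le x\le c\sqrt m$, the probability that some minimizer has $\sqrt m\|\hat\delta\|>x$ is at most $Ce^{-cx^2}$.*

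*(d) Almost surely, for every $\delta$ at most $p+1$ of the residuals $u_t-Z_t^\top\delta$ vanish, and*
$$\hat\delta=B^{-1}\{S+\nu(\hat\delta)\}+O(\|\hat\delta\|^2+m^{-1}).$$

*(e) For $R\ge2$, let $\Omega(R)$ be the supremum of $\|\nu(\delta)-\nu(\delta')\|$ over $\|\delta\|,\|\delta'\|\le R/\sqrt m$ with $\|\delta-\delta'\|\le1/(R\sqrt m)$. Then*
$$E\Omega(R)\le Cm^{-3/4}(R^{-1}\log R)^{1/2}+Cm^{-1}\log R.$$

For the second lemma, let $c_0>0$ and define
$$K=\lceil2\log_2n\rceil,\qquad \ell=c_0(KT)^{-1/2},\qquad z_j=(j-K/2)\ell\quad(0\le j\le K).$$
For $\sigma=\pm1$, let $\pi_\sigma$ give probability $2^{1-K}\binom Kj$ to each $z_j$ with $(-1)^j=\sigma$.

**Lemma 2.** *Let $p_\alpha$, $\alpha\in[z_0,z_K]$, be densities that are affine in $\alpha$ and satisfy $\int(\partial_\alpha p_\alpha)^2/p_\alpha\le c_0^{-2}$. For $m\le T$, the mixtures $\int p_\alpha^{\otimes m}\,d\pi_+$ and $\int p_\alpha^{\otimes m}\,d\pi_-$ are within $n^{-2}$ in total variation.*

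The third lemma is a multinomial approximation of the type studied by Roos (2001) and Han and Niles-Weed (2024). Its proof follows their use of elementary symmetric polynomials.

**Lemma 3.** *Take independent draws from distributions $p_1,\dots,p_m$ on a finite set. Let $\bar p=m^{-1}\sum_tp_t$, and suppose $v=m^{-1}\sum_t\chi^2(p_t\|\bar p)\le1/(2e)$. Then the $\chi^2$-divergence of the law of the cell counts from the multinomial law with parameters $(m,\bar p)$ is at most $2e^2v^2$.*

The last lemma is Theorem 1 of Srebro, Sridharan and Tewari (2010), specialized to squared loss.

**Lemma 4.** *Let $\mathcal H$ be a class of functions bounded by $C_1$. Suppose that for all points $x_1,\dots,x_m$ and independent random signs $\epsilon_t$,*
$$E\sup_{h\in\mathcal H}\Big|\frac1m\sum_t\epsilon_th(x_t)\Big|\le\frac{C_1}{\sqrt m}.$$
*Put $\varepsilon_m^2=(\log m)^3/m$. For an i.i.d. sample of size $m$, with probability at least $1-1/m$, every $h\in\mathcal H$ satisfies*
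$$Ph^2\le P_mh^2+C\{\varepsilon_m(P_mh^2)^{1/2}+\varepsilon_m^2\},$$
*where $C$ depends only on $C_1$.*

### A.2 Proofs of Theorems 1 and 2

Here we apply Lemma 1 with $m=T$ and restore the index $i$.

**Proof of Theorem 1.** Let $\hat\delta_i$ be the error in the fitted coefficient vector of individual $i$. We show that for both estimators
$$\frac1n\sum_i(\sqrt T\|\hat\delta_i\|)^4=O_P(1),\qquad \hat\beta-\beta=\frac1n\sum_i\Lambda_i\{S_i+\nu_i(\hat\delta_i)\}+O_P(T^{-1}).\tag{2}$$

*MD-QR.* By Lemma 1(c) and a union bound, $\max_i\|\hat\delta_i\|\le c$ with probability tending to one. Integrating the tail bound up to this level gives the first statement in (2). Lemma 1(d) gives the second.

*FE-QR.* Consider the convex function
$$Q(b)=\frac1{nT}\sum_i\min_{a_i}\sum_t\rho_\tau(u_{it}-a_i-X_{it}^\top b).$$
Let $a_i(b)$ be any minimizers and put $\delta_i(b)=(a_i(b),b^\top)^\top$. Every subgradient of $Q$ at $b$ has the form $-(nT)^{-1}\sum_{i,t}X_{it}\psi^*_{it}$, where $\psi_{it}^*$ is a subgradient of $\rho_\tau$ at the residual and $\sum_t\psi_{it}^*=0$ for each $i$. We may therefore replace $X_{it}$ by $\Pi_iZ_{it}$.

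The first column of $\Pi_iB_i$ is zero. By Lemma 1(a) and (d), every subgradient equals
$$\Gamma_nb-\frac1n\sum_i\Pi_i\{S_i+\nu_i(\delta_i(b))\}+O\Big(\frac1n\sum_i\|\delta_i(b)\|^2+\frac1T\Big).\tag{3}$$

Let $q_i$ be the largest absolute value of a sample $\tau$-quantile of $u_{i1},\dots,u_{iT}$. Then $|a_i(b)|\le q_i+M\|b\|$. Lemma 1(c) with $Z=1$ gives $n^{-1}\sum_i(\sqrt Tq_i)^4=O_P(1)$. Uniformly over $\|b\|\le T^{-1/2}$, the last term in (3) is thus $O_P(T^{-1})$, and by Lemma 1(b),
$$\frac1n\sum_i\|\nu_i(\delta_i(b))\|\le\Big(\frac1n\sum_iD_i^2\Big)^{1/2}\Big(\frac1n\sum_i(1+\sqrt T\|\delta_i(b)\|)^2\Big)^{1/2}=O_P(T^{-3/4}).\tag{4}$$

By (U), $n^{-1}\sum_i\Pi_iS_i=O_P((nT)^{-1/2})=o_P(T^{-1/2})$. Also $\lambda_{\min}(\Gamma_n)\ge c$. With probability tending to one, every subgradient at every $b$ with $\|b\|=T^{-1/2}$ therefore has positive inner product with $b$. By convexity, all minimizers of $Q$ lie inside this sphere. Setting (3) to zero proves (2).

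For either estimator, the inequality in (4) applied to $\hat\delta_i$ turns (2) into the stated expansion. After multiplication by $\sqrt{nT}$, the leading term is a sum over $t$ of i.i.d. centered vectors bounded by $C\sqrt{n/T}$. By (U) its covariance is $V_n$, whose eigenvalues lie in $[c,C]$. Lindeberg's theorem completes the proof. ∎

**Proof of Theorem 2.** In model (1), $B_i=fI_2$ and $\Lambda_i=(0,1/f)$ for both estimators. A second subscript on $S_i$ or $\nu_i$ denotes a coordinate. Let $\mathcal G$ be the $\sigma$-field generated by all $(X_{it},s_{it})$. Put
$$\delta_i^\circ=(S_{i1}/f,\,0)^\top\ \text{ for FE-QR},\qquad \delta_i^\circ=S_i/f\ \text{ for MD-QR}.$$
These vectors are $\mathcal G$-measurable and i.i.d. over $i$, and $\sqrt T\delta_i^\circ$ has bounded fourth moment.

*Step 1: replacing $\hat\delta_i$ by $\delta_i^\circ$.* We have $n^{-1}\sum_i\|\hat\delta_i-\delta_i^\circ\|=o_P(T^{-1/2})$. For MD-QR this follows from Lemma 1(d). For FE-QR it follows from $\hat\beta-\beta=o_P(T^{-1/2})$ and the intercept equations, which by Lemma 1(a) and (d) read
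$$f\hat\delta_{i1}=S_{i1}+\nu_{i1}(\hat\delta_i)+O(\|\hat\delta_i\|^2+T^{-1}).$$

Let $\mathcal B$ be the set of $i$ for which $(\hat\delta_i,\delta_i^\circ)$ violates the constraints in Lemma 1(e). Then $|\mathcal B|/n\le O_P(1)/R+R\,o_P(1)$, where the random factors do not depend on $R$. Hölder's inequality with exponents $2,4,4$, Lemma 1(b) and (2) give
$$\frac1n\sum_i\|\nu_i(\hat\delta_i)-\nu_i(\delta_i^\circ)\|\le\frac1n\sum_i\Omega_i(R)+O_P(T^{-3/4})(|\mathcal B|/n)^{1/4}.$$
Letting $T\to\infty$ and then $R\to\infty$ shows that the left side is $o_P(T^{-3/4})$. Hence
$$f(\hat\beta-\beta)=\frac1n\sum_iS_{i2}+\mathcal R+o_P(T^{-3/4}),\qquad \mathcal R=\frac1n\sum_i\nu_{i2}(\delta_i^\circ).\tag{5}$$

*Step 2: the conditional mean of $\mathcal R$.* Let $a_{ix}=(1,x)\delta_i^\circ$ and
$$e_{it}=X_{it}\{\psi(u_{it}-a_{iX_{it}})-\psi(u_{it})\}.$$
Call $(X_{it},s_{it})$ the cell of observation $(i,t)$. In cell $(x,+)$ we have $e_{it}=-x\mathbf 1\{\omega_t(x,+)\le a_{ix}\}$. In cell $(x,-)$ we have $e_{it}=x\mathbf 1\{\omega_t(x,-)>a_{ix}\}$.

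The mean of $e_{it}$ given $\mathcal G$ depends on $t$ only through the cell, and is $O(\|\delta_i^\circ\|)$. The quantity $E[\nu_{i2}(\delta_i^\circ)\mid\mathcal G]$ is the sum of these four cell means, each multiplied by the difference between the empirical and true frequency of its cell. Its expected absolute value is $O(T^{-1})$ by the Cauchy–Schwarz inequality. With $\bar e_t=n^{-1}\sum_ie_{it}$, it follows that
$$T^{3/4}\mathcal R=T^{-1/4}\sum_t\{\bar e_t-E[\bar e_t\mid\mathcal G]\}+o_P(1).\tag{6}$$

*Step 3: the conditional variance.* Given $\mathcal G$, the variables $\bar e_t$ are independent and bounded by one. If $(i,t)$ and $(j,t)$ are in different cells, then $e_{it}$ and $e_{jt}$ are conditionally independent. If both are in $(x,+)$, their conditional covariance is
$$\frac{f\,(a_{ix}^+\wedge a_{jx}^+)}{1-\tau}+O(\|\delta_i^\circ\|^2+\|\delta_j^\circ\|^2).$$
If both are in $(x,-)$, the main term is $f(a_{ix}^-\wedge a_{jx}^-)/\tau$.

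For $i\ne j$, the fractions of dates on which these two events occur converge in $L^2$ to $(1-\tau)^2/4$ and $\tau^2/4$. The pairs with $i=j$ contribute $O_P(1/n)$. The conditional variance of the sum in (6) is therefore
$$\frac1{n^2}\sum_{i\ne j}\sum_{x=\pm1}f\sqrt T\Big\{\frac{1-\tau}4(a_{ix}^+\wedge a_{jx}^+)+\frac\tau4(a_{ix}^-\wedge a_{jx}^-)\Big\}+o_P(1).$$

Up to the factor $1-1/n$, this is a U-statistic whose kernel has bounded second moment, so its variance is $O(1/n)$. Moreover $f\sqrt Ta_{ix}\Rightarrow N(0,k\tau(1-\tau))$. For independent standard normal variables $N_1,N_2$,
$$E[N_1^+\wedge N_2^+]=\int_0^\infty\{1-\Phi(z)\}^2dz=\frac{\sqrt2-1}{2\sqrt\pi}.$$
By uniform integrability, the conditional variance tends in probability to $c_*\sqrt{k\tau(1-\tau)}$.

Lindeberg's theorem now shows that $T^{3/4}\mathcal R$ is asymptotically normal with this variance, conditionally on $\mathcal G$. The variable $\sqrt{nT}\,n^{-1}\sum_iS_{i2}$ is $\mathcal G$-measurable and tends to $N(0,\tau(1-\tau))$. The two converge jointly to independent normal variables, and (5) gives the theorem. ∎

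### A.3 Proof of Theorem 3

**The construction.** Use $K,\ell,z_j,\pi_\sigma$ from Section A.1, with $c_0=\sqrt{a/512}$. Let $L=(K+1)\ell$ and $I=[-L/2,L/2]$. Since $L\to0$, we may assume $I\subset[-q_0,q_0]$. Define $w$ on $I$ by
$$w(y)=(-1)^j\min\{\ell/4,\ \ell/2-|y-z_j|\}\qquad\text{for }|y-z_j|\le\ell/2 .$$
Then $w$ is continuous, $|w'|\le1$ and $w(\pm L/2)=0$.

Let the shock $\omega_t=(\xi_t,\zeta_t)$ have any law with
$$|\zeta|\le\xi\le a/(4L),\qquad E\xi=1,\qquad E\zeta=0.\tag{7}$$
Given the shocks, draw all observations independently. Take $X_{it}=x$ uniform on $\{-1,1\}$ and put $q=\alpha_i+\beta x$, which will lie in $I$. Draw $Y_{it}$ from the density
$$\varphi_0\mathbf 1_{I^c}+(\xi_t+\zeta_txw')\mathbf 1_I+(a_t-s_t)\varphi_-+(a_t+s_t)\varphi_+,\tag{8}$$
where $a_t=a-(\xi_t-1)L/2$ and $s_t=\xi_tq+\zeta_txw(q)$.

By (7), $a_t\pm s_t\ge a-2\xi_tL\ge a/2$, so (8) is nonnegative. It integrates to one, and its expectation over the shock is $f_q$. Its mass on $(-\infty,q]$ is
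$$(a_t-s_t)+(\tau-a-L/2)+\xi_t(q+L/2)+\zeta_txw(q)=\tau .$$
The panel therefore belongs to $\mathcal P_0$.

Draw the $\alpha_i$ independently from $\pi_\sigma$, independently of the shocks. If $|\beta|\le\ell/4$, then $w(q)=\sigma\ell/4$ and
$$s_t=\xi_t\alpha_i+x(\xi_t\beta+\zeta_t\sigma\ell/4).\tag{9}$$

**Part (b).** Let $\varrho=1/(4T)$, $\kappa=a\varrho/(8L)$ and $\kappa'=\kappa(1-\varrho)/\varrho$. Note that $\kappa\to0$. Let $(\xi,\zeta)$ equal $(1-\kappa,\kappa)$ with probability $1-\varrho$ and $(1+\kappa',-\kappa')$ otherwise. Condition (7) holds for large $T$.

Put $\Delta=\kappa\ell/\{4(1-\kappa)\}$, and pair the prior $\pi_\sigma$ with the slope $\beta=-\sigma\Delta$. With probability at least $3/4$, the second value of the shock never occurs. On that event, (9) gives $s_t=(1-\kappa)\alpha_i$ for both values of $\sigma$. Each individual is then an i.i.d. sample from the same affine family, whose Fisher information is at most $4/a$.

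By Lemma 2, the two conditional laws of the panel are within $1/n$ in total variation. Under one of the two hypotheses, any estimator thus errs by at least $\Delta$ with probability at least $\frac38(1-1/n)$. Finally,
$$\Delta\ge\frac{a\varrho}{32(K+1)}\ge\frac{c}{T\log n}.$$

**Part (a).** Let $H$ be a large constant; below, $C$ does not depend on $H$. Set
$$\varrho=H\ell\sqrt{nL},\qquad \varepsilon=L/\varrho,\qquad \eta=\ell/\sqrt{\varrho T}.$$
The upper bound on $n$ gives $\varrho\to0$. The lower bound gives $nL\ge cK^2$, so $\varepsilon\le C/H\le a/4$ for large $H$. Also $\varrho T\ge LT\to\infty$, so $\eta=o(\ell)$.

Let $d_t$ equal $1$ and $-1$ with probability $\varrho/2$ each, and $0$ otherwise. The shocks $(\xi_t,\zeta_t)=(|d_t|,d_t)/\varrho$ satisfy (7). Call a date *active* if $d_t\neq0$, and put
$$N=\sum_t|d_t|,\qquad G=\sum_td_t,\qquad \Delta=\frac{\ell G}{4N}.$$
By the law of large numbers and the central limit theorem, the event
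$$\mathcal E=\big\{\varrho T/2\le N\le2\varrho T,\quad 0.1\le|G|/\sqrt{\varrho T}\le10\big\}$$
eventually has probability at least $0.9$. On $\mathcal E$ we have $\eta/80\le|\Delta|\le5\eta$.

In Steps 1–3, fix shocks in $\mathcal E$ and a number $b$ with $|b|\le95\eta$. We compare the two hypotheses
$$\alpha_i\sim\pi_\sigma,\qquad\beta=b-\sigma\Delta,\qquad\sigma=\pm1.\tag{10}$$

*Step 1: reduction to counts.* Reveal the dates and values of all observations of individual $i$ with $Y_{it}\in I$, and call this information $O_i$. Such observations occur only on active dates, independently with probability $\varepsilon$. The law of $O_i$ does not involve $(\alpha_i,\beta)$.

There remain $m\ge T-N\ge T/2$ observations. Record their counts in six cells, determined by $x$ and by whether $Y_{it}$ lies in the left tail, the right tail or $[-1,1]\setminus I$. Within each cell, the outcome has a fixed known law. A date-blind estimator can therefore be simulated from the $O_i$ and these counts.

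Given $O_i$, the remaining observations are independent. At date $t$ their cell probabilities are
$$p_t(x,\pm)=\frac{a_t\pm s_t}{2(1-\xi_tL)},\qquad p_t(x,0)=\frac{1-2a-L}{2(1-\xi_tL)},$$
and all of these are at least $a/4$.

*Step 2: multinomial approximation.* All inactive dates have the same vector $p_t$, and active dates have vectors within $C\varepsilon$ of it. The quantity $v$ in Lemma 3 is thus at most $CN\varepsilon^2/T\le CL^2/\varrho$. Hence
$$nv^2\le C(K+1)^2L/H^2\to0 .$$
Let $\bar p$ be the average of $p_t$ over the remaining dates. Replacing the counts by multinomial counts with probabilities $\bar p$ costs $o(1/n)$ in squared Hellinger distance.

Let $N_i$ and $G_i$ be the sums of $|d_t|$ and $d_t$ over the remaining dates. By (9) and (10),
$$\bar p(x,\pm)=p^\circ(x,\pm)\pm\vartheta(\alpha_i+xb)\pm\sigma x\,\frac{\ell(G_i-N_iG/N)}{8\varrho m(1-\varepsilon)},\tag{11}$$
where $\vartheta=N_i/\{2\varrho m(1-\varepsilon)\}\le4$. The quantities $p^\circ$, $\vartheta$ and $\bar p(x,0)$ depend only on the shocks and $O_i$.

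Let $\tilde p_{\alpha_i}$ be $\bar p$ with the last term of (11) removed. That term is $O(\ell)$ and $\vartheta L\to0$, so eventually all entries of $\tilde p_\alpha$ are at least $a/8$ for all $\alpha\in[z_0,z_K]$. Next,
$$G_i-N_iG/N=\sum_{t\text{ active}}(d_t-G/N)\mathbf 1\{Y_{it}\notin I\}$$
has mean zero and variance at most $\varepsilon N\le2LT$. Averaged over $O_i$, the squared Hellinger distance between $\bar p^{\otimes m}$ and $\tilde p_{\alpha_i}^{\otimes m}$ is therefore at most
$$CT\cdot\frac{\ell^2}{\varrho^2T^2}\cdot LT=\frac{C}{H^2n}.$$

Both Hellinger bounds are uniform in $\alpha_i$, and by convexity they survive mixing over $\pi_\sigma$. Individuals are independent given the shocks, and squared Hellinger distance is subadditive over products. Under either hypothesis, replacing all counts by multinomial counts with probabilities $\tilde p_{\alpha_i}$ thus costs at most $C/H+o(1)$ in total variation.

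*Step 3: removing the parity.* Given $O_i$, the family $\tilde p_\alpha$ is affine in $\alpha$ and does not depend on $\sigma$. Its Fisher information is at most $4\vartheta^2/(a/8)\le512/a$. By Lemma 2, the two approximating laws of the whole panel are within $1/n$ in total variation.

Now fix $H$ large enough. For large $T$, the laws of any date-blind $\tilde\beta$ under the two hypotheses (10) are then within $1/3$ in total variation, uniformly over $b$ and over shocks in $\mathcal E$.

*Step 4: a prior that does not depend on the shocks.* Take $\sigma$ uniform on $\{-1,1\}$ and, independently, $\beta$ uniform on $[-100\eta,100\eta]$. Given the shocks, let $e_\sigma(\beta)$ be the probability that $|\tilde\beta-\beta|\ge\eta/80$ under $(\pi_\sigma,\beta)$.

On $\mathcal E$, the two slopes in (10) are at least $\eta/40$ apart. Step 3 therefore gives
$$e_+(b-\Delta)+e_-(b+\Delta)\ge2/3\qquad(|b|\le95\eta).$$
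Both arguments lie in the support of the prior. Integrating over $b$ and then over the shocks bounds the Bayes probability of such an error below by
$$0.9\cdot\frac12\cdot\frac{190}{200}\cdot\frac23>\frac14 .$$
The worst-case probability is at least as large. Finally $\eta\asymp K^{-3/8}T^{-5/8}n^{-1/4}$, so $\sqrt{nT}\,\eta\asymp\{n^2/(TK^3)\}^{1/8}$. ∎

### A.4 Proof of Theorem 4

*Step 1: the preliminary estimates.* Let $\tilde\delta_i=\tilde\gamma_i-\gamma_i$. Since $\sqrt m\,r\asymp(\log T)^{3/4}$, Lemma 1(c) and a union bound show that, with probability tending to one, $\|\gamma_i^\circ-\gamma_i\|\le r$ and $\|\tilde\delta_i\|\le r$ for all $i$.

Given block 1 on the first of these events, any other date satisfies
$$EJ_{it}=B_i+O(r),\qquad \|J_{it}\|\le C/r,\qquad E\|J_{it}\|^2\le C/r .\tag{12}$$
Bernstein's inequality and a union bound give
$$\max_i\|\hat B_i-B_i\|=O_P\big((\log T/T)^{1/4}\big),\qquad\max_i\|\hat A_i-A_i\|=o_P(1).\tag{13}$$
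Thus $\hat\Sigma-\Sigma_n=o_P(1)$. With probability tending to one, the vectors $k_i=\hat B_i^{-1}v_i$ are uniformly bounded and $|h_t(\theta)|\le C$ for all admissible $\theta$. We work on these events.

Write $\tilde\delta_i=B_i^{-1}\tilde S_i+R_i$, where $\tilde S_i$ is the average score on block 3. Lemma 1(b) and (d) give
$$\frac1n\sum_i\|R_i\|^2=O_P(r^2m^{-1/2}).\tag{14}$$

*Step 2: the mean.* Let $\mu(\theta)$ and $\mathsf v(\theta)$ be the mean and variance of $h_t(\theta)$ at a new date, given blocks 1–3. By Lemma 1(a) and (12), uniformly over admissible $\theta$,
$$\mu(\theta)=\frac1n\sum_ik_i^\top\{-B_i(\theta_i-\gamma_i)+B_i(\theta_i-\tilde\gamma_i)\}+O(r^2)=-\frac1n\sum_ik_i^\top B_i\tilde\delta_i+O(r^2).$$
Since $n^{-1}\sum_iv_i^\top\gamma_i=\lambda^\top\beta$ exactly,
$$\frac1n\sum_iv_i^\top\tilde\gamma_i+\mu(\theta)-\lambda^\top\beta=\frac1n\sum_ik_i^\top(\hat B_i-B_i)(B_i^{-1}\tilde S_i+R_i)+O(r^2).\tag{15}$$

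The $\tilde S_i$ are centered, uncorrelated by (U), and independent of blocks 1 and 2. By (13), their contribution to (15) is $O_P((\log T/T)^{1/4}(nm)^{-1/2})$. By (13) and (14), the $R_i$ contribute $O_P((\log T)^{11/8}/T)$. Finally, $r^2=(\log T)^2/T=o((nT)^{-1/2})$ by the growth condition. Hence (15) is $o_P((nT)^{-1/2})$, uniformly in $\theta$.

*Step 3: the variance at the true parameter.* The point $\gamma=(\gamma_1,\dots,\gamma_n)$ is admissible, and
$$h_t(\gamma)=\frac1n\sum_ik_i^\top Z_{it}\psi(u_{it})-\frac1n\sum_ik_i^\top J_{it}B_i^{-1}\tilde S_i-\frac1n\sum_ik_i^\top J_{it}R_i .$$
We treat the three terms in turn.

- By (U) and (13), the first has conditional variance $n^{-2}\sum_ik_i^\top A_ik_i=n^{-1}\{\lambda^\top\Sigma_n\lambda+o_P(1)\}$.
- For the second, average its square first over block 3, using (U), and then over date $t$, using (12). Its second moment given blocks 1–3 is $O_P((nmr)^{-1})=o_P(1/n)$.
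- By Jensen's inequality, (12) and (14), the third has conditional second moment $O_P(rm^{-1/2})=O_P((\log T)^{5/4}/T)=o_P(1/n)$.

Therefore
$$n\,\mathsf v(\gamma)=\lambda^\top\Sigma_n\lambda+o_P(1).\tag{16}$$

*Step 4: the variance at $\hat\theta$.* Let $\hat{\mathsf v}(\theta)$ be the empirical variance on block 4. The quantity $\hat{\mathsf v}(\gamma)$ is at most the block average of $\{h_t(\gamma)-\mu(\gamma)\}^2$. Each of these terms has conditional mean $\mathsf v(\gamma)$ and conditional variance at most $C\mathsf v(\gamma)$. Thus
$$\hat{\mathsf v}(\hat\theta)\le\hat{\mathsf v}(\gamma)+T^{-1}\le\mathsf v(\gamma)+O_P((nm)^{-1/2})+T^{-1}=\mathsf v(\gamma)+o_P(1/n).\tag{17}$$

Condition on blocks 1–3, and consider the class of functions $h_t(\theta)-y$ of one cross section, with $\theta$ admissible and $|y|\le C$. For each $i$, the $i$th summand of $h_t(\theta)$ ranges over a sum of two uniformly bounded VC-subgraph classes whose indices depend only on $p$. Its Rademacher average is therefore at most $C/\sqrt m$ on any sample. A supremum of an average is at most the average of the suprema, so the same bound holds for the whole class, whatever $n$ is.

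Apply Lemma 4, with $y$ equal to the block 4 mean of $h_t(\hat\theta)$. With probability tending to one,
$$\mathsf v(\hat\theta)\le\hat{\mathsf v}(\hat\theta)+C\{\varepsilon_m\hat{\mathsf v}(\hat\theta)^{1/2}+\varepsilon_m^2\}.$$
Since $n\varepsilon_m^2\le Cn(\log T)^{7/2}/T\to0$, (16) and (17) give $n\,\mathsf v(\hat\theta)\le\lambda^\top\Sigma_n\lambda+o_P(1)$.

*Step 5: conclusion.* By Step 2,
$$\sqrt{nT}(\hat b_\lambda-\lambda^\top\beta)=\frac{\sqrt{nT}}{T-4m}\sum_{t\in\text{block }5}\{h_t(\hat\theta)-\mu(\hat\theta)\}+o_P(1).$$
Given blocks 1–4, the scaled summands are i.i.d., centered and bounded by $C\sqrt{n/T}\to0$. Their total variance is
$$\varsigma^2=\frac{nT\,\mathsf v(\hat\theta)}{T-4m}\le\lambda^\top\Sigma_n\lambda+o_P(1).$$
Lindeberg's theorem gives the conditional normal approximation. The coverage bound follows because $\lambda^\top\hat\Sigma\lambda=\lambda^\top\Sigma_n\lambda+o_P(1)$ and $\lambda^\top\Sigma_n\lambda\ge c$. ∎

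## B Proofs of technical results

**Proof of Lemma 1.** We use two inequalities from van der Vaart and Wellner (1996).

- *Theorem 2.14.1.* A VC-subgraph class with envelope $\bar g$ satisfies $E\sup_g|(P_m-P)g|^2\le C\,P\bar g^2/m$, where $C$ depends only on the index.
- *Lemma 3.4.2.* Suppose a class is uniformly bounded and satisfies $Pg^2<s^2$. Let $\mathcal J=\int_0^s\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$, with brackets in $L^2(P)$. Then $E\sup_g|(P_m-P)g|\le C\{\mathcal J/\sqrt m+\mathcal J^2/(s^2m)\}$.

(a) This is a Taylor expansion of the conditional distribution function, using (A2).

(b) The functions defining $\nu(\delta)$ for $\|\delta\|\le y$ have envelope $M\mathbf 1\{|u|\le My\}$. The first inequality gives $E\sup_{\|\delta\|\le y}\|\nu(\delta)\|^2\le Cy/m$. Hence
$$ED^2\le\sum_{j\ge0}4^{1-j}\,E\sup_{\|\delta\|\le2^j/\sqrt m}\|\nu(\delta)\|^2\le Cm^{-3/2}.$$

(c) Let $U=\sup_\delta\|(P_m-P)Z\psi(u-Z^\top\delta)\|$. Then $EU\le C/\sqrt m$, and the bounded differences inequality gives $P(\sqrt mU>y)\le Ce^{-cy^2}$.

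The vector $-P_mZ\psi(u-Z^\top\delta)$ is a subgradient of the objective at $\delta$. By (a), its inner product with $\delta$ is at least $c\|\delta\|^2-U\|\delta\|$ when $\|\delta\|$ is below a small constant. If $U<cx/\sqrt m$, this is positive on the sphere of radius $x/\sqrt m$, and convexity places all minimizers inside that sphere.

(d) Any $p+2$ of the vectors $Z_t$ satisfy a nontrivial linear relation. If their residuals all vanish, the corresponding $u_t$ satisfy the same relation. Given the regressors, this has probability zero. The first-order condition therefore gives $P_mZ\psi(u-Z^\top\hat\delta)=O(1/m)$, and (a) gives the expansion.

(e) The differences in question have $Pg^2<s^2$ with $s^2=C/(R\sqrt m)$. Covering the parameter ball by balls of radius $c\epsilon^2$ gives
$$N_{[\,]}(\epsilon)\le\{CR/(\sqrt m\,\epsilon^2)\}^{2p+2}\qquad(\epsilon\le s).$$
Thus $\mathcal J\le Cs\sqrt{\log R}$, and the second inequality gives the claim. ∎

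**Proof of Lemma 2.** Up to sign, the difference of the mixtures is $2^{1-K}$ times the $K$th finite difference of $p_\alpha^{\otimes m}$ with step $\ell$. Their total variation distance is therefore at most
$$2^{-K}\ell^K\sup_\alpha\|\partial_\alpha^Kp_\alpha^{\otimes m}\|_1.$$

Let $g=\partial_\alpha p_\alpha/p_\alpha$. Since $p_\alpha$ is affine in $\alpha$,
$$\partial_\alpha^Kp_\alpha^{\otimes m}=K!\;p_\alpha^{\otimes m}\sum_{|\mathcal A|=K}\ \prod_{t\in \mathcal A}g(y_t),$$
where $\mathcal A$ ranges over subsets of $\{1,\dots,m\}$. The products are orthogonal under $p_\alpha^{\otimes m}$ because $g$ is centered. Hence
$$\|\partial_\alpha^Kp_\alpha^{\otimes m}\|_1\le K!\binom mK^{1/2}c_0^{-K}\le(KT)^{K/2}c_0^{-K}=\ell^{-K}.$$
The distance is at most $2^{-K}\le n^{-2}$. ∎

**Proof of Lemma 3.** Put the draws in uniformly random order. It suffices to bound the $\chi^2$-divergence of the resulting law from $\bar p^{\otimes m}$.

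Let $g_t=p_t/\bar p-1\in L^2(\bar p)$. The likelihood ratio is the average over permutations $\pi$ of $\prod_j\{1+g_{\pi(j)}(y_j)\}$. Expand the product. Terms involving different sets of coordinates are orthogonal, so
$$\chi^2=\sum_{k=1}^m\binom mk^{-1}\|\mathsf e_k\|^2,\qquad \mathsf e_k=\sum_{|\mathcal A|=k}\operatorname{Sym}\bigotimes_{t\in \mathcal A}g_t,$$
where $\operatorname{Sym}$ averages over the orderings of the factors. Note that $\mathsf e_1=\sum_tg_t=0$.

Let $\mathcal N$ be a standard complex Gaussian vector in the complexification of $L^2(\bar p)$, and put $w_t=\langle\mathcal N,g_t\rangle$. Let $E_k$ be the coefficient of $y^k$ in $\prod_t(1+yw_t)$. Wick's formula gives $E|E_k|^2=k!\,\|\mathsf e_k\|^2$.

Put $Q=\sum_t|w_t|^2$. Since $\sum_tw_t=0$, the arithmetic–geometric mean inequality gives, for complex $y$,
$$\prod_t|1+yw_t|^2\le(1+|y|^2Q/m)^m\le e^{|y|^2Q}.$$
Cauchy's estimate on the circle $|y|^2=k/Q$ yields $|E_k|^2\le(eQ/k)^k$, and Minkowski's inequality gives $EQ^k\le k!\,(mv)^k$. Hence $\|\mathsf e_k\|^2\le(emv/k)^k$. Since $\binom mk\ge(m/k)^k$,
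$$\chi^2\le\sum_{k\ge2}(ev)^k\le2e^2v^2 .\qquad∎$$
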